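\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Rates for Smooth Adapted Wasserstein Distances\\ under Heavy Tails}
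\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the law of a time series, with $T$ steps in $\R^d$, can be learned from $n$ independent paths. The error is measured in the Gaussian-smoothed \emph{adapted} Wasserstein distance of order $p$, which compares conditional laws as well as paths. Parametric rates in this distance were known under light tails. We assume only a polynomial tail of order $q>p$ and show that, up to logarithmic factors, the minimax rate is $n^{-\beta/p}$ with
\[
\beta=\min\Big\{\frac12,\ \frac{q}{q+dT},\ \frac{q-p}{q+d(T-1)}\Big\}.
\]
The empirical measure attains it. For $p=1$ the rate is exactly $n^{-1/2}$ once $q>d(T-1)+\max\{d,2\}$, and this threshold cannot be lowered. For $p>1$ a fixed bandwidth cannot give the rate $n^{-1/2}$, but we show that a \emph{random} bandwidth does, as soon as $q>2(p+dT)$. No regularity of the conditional laws is needed.
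\end{abstract}

\section{Introduction}

A model of a time series is often learned in order to make sequential decisions with it. The Wasserstein distance is a poor measure of error for this purpose, since two processes can have nearly the same paths and reveal very different information about their futures. The adapted Wasserstein distance repairs this by allowing only couplings that respect the order of time. It controls the values of multistage optimization and hedging problems \citep{pflug2012,backhoff2020}, and causal transport costs of this kind are used to train sequential generative models \citep{xu2020}.

The stronger metric is harder to learn in. The empirical measure is in general not even consistent \citep{pflug2016}, and the known rates of consistent estimators require regular transition kernels and deteriorate with the horizon \citep{backhoff2022,acciaio2024}. One remedy, well established for the classical Wasserstein distance \citep{goldfeld2020a,nietert2021}, is to add Gaussian noise to both laws before comparing them. In the resulting \emph{smooth} adapted distance, the empirical measure converges at the rate $n^{-1/2}$ for compactly supported and suitably subgaussian laws \citep{hou2024,larsson2025}.

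These assumptions exclude heavy-tailed data, such as the financial returns that motivate much of the subject. For the classical smooth distance of order one, finitely many moments are known to suffice \citep{goldfeld2020b,zhang2021}. We ask whether this remains true for the adapted distance, how many moments are needed, and what the rate is when there are fewer.

\paragraph{The Smooth Adapted Estimation Problem.}
A path is a point $x=(x_1,\dots,x_T)\in(\R^d)^T$, and $x_{1:t}$ denotes its first $t$ steps. A coupling $(X,Y)$ of two path laws $P,Q$ is \emph{bicausal} if, for every $t$, the conditional law of $X$ given $(X_{1:t},Y_{1:t})$ equals its conditional law given $X_{1:t}$, and likewise for $Y$. For $p\ge1$, the adapted Wasserstein distance is defined by
\[
\AW_p(P,Q)^p=\inf_{(X,Y)\text{ bicausal}}\ \E\sum_{t=1}^T|X_t-Y_t|^p .
\]
It is a metric on the laws with a finite $p$-th moment. For $T=1$ it is the Wasserstein distance $\W_p$. With $\N_\sigma=\N(0,\sigma^2I_{dT})$ and a fixed bandwidth $\sigma>0$, the smooth version is
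\[
\AW_p^{\sigma}(\mu,\mu')=\AW_p(\mu*\N_\sigma,\ \mu'*\N_\sigma).
\]
We observe independent paths $X^1,\dots,X^n$ from an unknown law $\mu$ and write $\mu_n$ for their empirical measure. The goal is to find the rate of $\E\,\AW_p^\sigma(\mu_n,\mu)$, and to decide whether another estimator can do better.

\paragraph{Our Contributions.}
We find the exact exponent of this rate for every dimension, horizon, order $p$ and polynomial tail. The case $p=1$ gives the simplest statement.

\begin{theorem}[Informal statement; order one]
Let $q_c=d(T-1)+\max\{d,2\}$. If $\mu$ has a finite moment of some order $q>q_c$, then
\[
\E\,\AW_1^\sigma(\mu_n,\mu)=O(n^{-1/2}).
\]
For every $1<q<q_c$ there is a law with a finite $q$-th moment for which the rate is slower by a power of $n$.
\end{theorem}

The full results go further in three directions.
\begin{itemize}
\item (\emph{All tails and all estimators}) For every $q>p\ge1$, the empirical measure attains the rate $n^{-\beta/p}$ given in the abstract, and no estimator improves on it, both up to logarithms.
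\item (\emph{The classical distance}) Already for $T=1$, we lower the number of moments known to give $\E[\W_p^\sigma(\mu_n,\mu)^p]=O(n^{-1/2})$ from $d+2p$ to the optimal $\max\{d,2p\}$.
\item (\emph{Fast rates for $p>1$}) Under polynomial tails, a fixed Gaussian bandwidth gives no better than $n^{-1/(2p)}$, up to logarithms. A random bandwidth, that is, Student noise, gives $n^{-1/2}$ for every $p$.
\end{itemize}

The main obstacle is that the adapted distance depends on conditional laws, on which a tail bound gives no uniform control. After a rare history, the conditional moments of the future can be arbitrarily large, and under the smoothed empirical measure they are ratios of random sums. We stop a coupling at its first disagreement and bound its cost using the conditional moments of the true law alone. These appear as weights inside an integral, where their tails are all that matters.

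\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $D=dT$ for the dimension of a path and $k=d(T-1)$ for the dimension of the history before the last step. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d,T,p,q$ and the noise law.

\section{Related Work}

The smooth adapted distance is studied by \citet{blanchet2024} and \citet{hou2024}, the latter obtaining the rate $n^{-1/2}$ for $p=1$ and compact support. \citet{larsson2025} prove this rate for $p>1$ under a subgaussian condition, by showing that the smoothed law has locally Lipschitz kernels. \citet{wang2026} derives limit distributions and bootstrap consistency, which extend to noncompact laws under tail and structural conditions. To our knowledge, neither a parametric rate nor a sharp exponent was known under polynomial moments alone. Rates in the unsmoothed distance, under regularity of the kernels, are given by \citet{backhoff2022} and \citet{acciaio2024}.

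For $T=1$ much more is known. \citet{goldfeld2020a} and \citet{nietert2021} establish parametric rates, and \citet{block2022} show that for $p=2$ they can fail even for subgaussian laws. Under polynomial moments, the best bounds we know of give $\E[\W_p^\sigma(\mu_n,\mu)^p]=O(n^{-1/2})$ for $q>d+2p$ \citep{zhang2021,cosso2025,yang2026}.

Our proofs use several existing techniques. The coupling that keeps two processes equal for as long as possible underlies the comparisons between adapted and ordinary total variation in \citet{eckstein2024}, \citet{hou2024} and \citet{acciaio2025}. The weighted forms of these comparisons assume that conditional moments are bounded in terms of the past, which is the assumption we remove. A stopping argument that compares two processes through the moments of the true one only is used by \citet{kakade2020} for the unbounded cost of a control policy. For the last time step we use the multiscale bound of \citet{dereich2013} and \citet{fournier2015}. One of our lower bounds uses moment matching \citep{lepski1999}, in the form that arises when learning a population of coins \citep{tian2017}. The result for Student noise uses the Knothe--Rosenblatt coupling, whose role in causal transport is described by \citet{backhoff2017}.

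\section{Main Results}

\subsection{Rates under Polynomial Tails}

We make a single assumption on the data.

\begin{asm}[Polynomial tail]\label{asm:tail}
For some $q>p$, the law $\mu$ belongs to
\[
\Pq=\big\{\mu:\ \mu(|x|>u)\le u^{-q}\ \text{ for all }u>0\big\}.
\]
\end{asm}

Every law with a finite $q$-th moment satisfies this after a change of scale, which only changes $\sigma$. Define
\[
\beta_1=\frac12,\qquad \beta_2=\frac{q}{q+D},\qquad \beta_3=\frac{q-p}{q+k},\qquad \beta=\min\{\beta_1,\beta_2,\beta_3\}.
\]

\subsubsection*{The Gaussian Case, with a Fixed Bandwidth}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{asm:tail} holds. For all $n\ge2$,
\[
\E\big[\AW_p^\sigma(\mu_n,\mu)^p\big]\le
\begin{cases}
C\,n^{-\beta}&\text{if exactly one of $\beta_1,\beta_2,\beta_3$ equals $\beta$},\\
C\,n^{-\beta}\log^2 n&\text{otherwise.}
\end{cases}
\]
In particular, the bound is $Cn^{-1/2}$ whenever $q>d(T-1)+\max\{d,2p\}$.
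\end{theorem}

In the matching lower bound, an estimator is any measurable map from the sample to a path law $\widehat Q$. It need not be a Gaussian convolution.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $q>p\ge1$. For all large $n$,
\[
\inf_{\widehat Q}\ \sup_{\mu\in\Pq}\ \E\,\AW_p(\widehat Q,\ \mu*\N_\sigma)\ \ge\ c\,\max\Big\{\frac{n^{-\beta/p}}{(\log n)^{C}},\ n^{-1/2}\Big\}.
\]
\end{theorem}

By Jensen's inequality, the two theorems identify the minimax rate as $n^{-\beta/p}$ up to logarithms. The hard laws in Theorem~\ref{thm:lower} depend on $n$. For $p=1$, one standard law is hard for the empirical measure at every sample size, with no logarithmic loss.

\begin{proposition}[Student data]\label{prop:student}
Let $p=1<q$, and let $\mu$ have density proportional to $(1+|x|^2/b^2)^{-(q+D)/2}$, where $b>0$ is small enough that $\mu\in\Pq$. Then $\E\,\AW_1^\sigma(\mu_n,\mu)\ge c\,n^{-\beta}$ for all large $n$, with $c$ depending also on $b$.
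\end{proposition}

This law has finite moments of every order below $q$, which gives the second part of the informal theorem.

\begin{remark}[The three regimes]
The exponent $\beta_1$ comes from the bulk of the law. The exponent $\beta_2$ comes from the radius $n^{1/(q+D)}$, at which a unit cube of \emph{paths} may hold about one sample. The exponent $\beta_3$ comes from the larger radius $n^{1/(q+k)}$, at which a unit cube of \emph{histories} may hold about one sample. There the smoothed empirical measure predicts a large last step that is in truth unpredictable.
\end{remark}

\begin{remark}[The price of adaptedness]
Viewing a path as a single point of $\R^{dT}$, our theorems show that the classical smooth distance has exponent $\min\{\beta_1,\beta_2,1-p/q\}$, with threshold $\max\{dT,2p\}$. Adaptedness therefore changes only the third exponent. If $d\ge2p$, the two thresholds agree. For a scalar series with $p=1$ and $T\ge2$, the adapted distance needs $T+1$ moments and the classical one needs $T$.
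\end{remark}

\begin{remark}[Generative modeling]
Let $\mathcal G$ be any family of path laws with finite $p$-th moments, and let $\widehat\mu$ minimize $\AW_p^\sigma(\cdot,\mu_n)$ over $\mathcal G$. The triangle inequality gives
\[
\AW_p^\sigma(\widehat\mu,\mu)\le\inf_{\mu'\in\mathcal G}\AW_p^\sigma(\mu',\mu)+2\AW_p^\sigma(\mu_n,\mu).
\]
Our rates thus bound the excess error of minimum distance training, whatever the size of $\mathcal G$.
\end{remark}

\subsubsection*{The Student Case, with a Random Bandwidth}

For $p>1$, Theorem~\ref{thm:lower} rules out the rate $n^{-1/2}$ however large $q$ is. The reason is that Gaussian noise leaves nearly empty gaps between distant clusters, and a fluctuation in the mass of a cluster must be carried across a gap. Heavier noise fills these gaps. Let $\St_{\nu,\sigma}$ be the Student law on $\R^D$, with density proportional to
\[
(1+|x|^2/\sigma^2)^{-(\nu+D)/2}.
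\]
This is Gaussian noise whose bandwidth $\sigma/\sqrt{\chi^2_\nu}$ is drawn once per path. Its characteristic function is positive, so smoothing with it still yields a metric when $\nu>p$.

\begin{theorem}[Fast rate for every order]\label{thm:fast}
Suppose Assumption~\ref{asm:tail} holds with $q>2(p+D)$, and fix $\nu$ with $p<\nu<q/2-D$. For all $n\ge1$,
\[
\E\,\AW_p\big(\mu_n*\St_{\nu,\sigma},\ \mu*\St_{\nu,\sigma}\big)\le C\,n^{-1/2}.
\]
\end{theorem}

\begin{remark}[Number of moments]\label{rem:anynoise}
We do not claim that the threshold $2(p+dT)$ is sharp. Its linear growth in $dT$ is necessary: if $q<dT$, no fixed noise law with a finite $p$-th moment gives the empirical measure the rate $n^{-1/2}$ on $\Pq$ (see Appendix~\ref{app:student}).
\end{remark}

\subsection{Proof Techniques}

The central lemma bounds the adapted distance by a weighted norm of $P-Q$ whose weights depend only on $P$. Write $x=(h,z)$, with history $h=x_{1:T-1}$ and last step $z=x_T$. We use the same letter for a law and its density, and $P_t$ for the marginal density of $x_{1:t}$. Appendix~\ref{app:notation} defines a dyadic weight $w(z)\asymp1+|z|^p$ and a multiscale norm $\|\cdot\|_*$ on signed measures on $\R^d$ that dominates $\W_p^p$. Set
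\[
g(x)=\sum_{t<T}|x_t|^p+w(x_T),\qquad m_t(x_{1:t})=\E_P[\,g(X)\mid X_{1:t}=x_{1:t}\,].
\]

\begin{lemma}[One-Sided Comparison Lemma]\label{lem:compare}
Let $P,Q$ be path laws with positive densities and finite $p$-th moments. Define
\[
\Delta_t=\int m_t\,|P_t-Q_t|\,dx_{1:t},\qquad \Delta_*=\int\|P(h,\cdot)-Q(h,\cdot)\|_*\,dh .
\]
Then, with a constant depending only on $p$ and $d$,
\[
\AW_p(P,Q)^p\le C_{p,d}\Big(\sum_{t=1}^{T-1}\Delta_t+\Delta_*\Big).
\]
\end{lemma}

We take $P=\mu*\N_\sigma$ and $Q=\mu_n*\N_\sigma$. The weights $m_t$ are then deterministic, and each term is an integral of the absolute value of a centered i.i.d.\ average. Total variation is used only in dimension at most $k$, while the last step is transported. This split is what gives the sharp exponent.

For the lower bound with exponent $\beta_3$, it is not enough to hide an unknown last step behind each history, because a coupling can cheaply exchange neighboring histories. We hide the \emph{distribution} of the conditional laws across histories instead. For Theorem~\ref{thm:fast}, a triangular change of variables turns Student noise into a product measure with exponential tails. In these coordinates the Knothe--Rosenblatt coupling is uniformly stable.

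\section{Discussion}

Polynomial moments suffice for learning in the smooth adapted Wasserstein distance, and the empirical measure has the optimal exponent in every regime. Some questions remain open.

\paragraph{Logarithmic factors:} Our minimax bounds match up to constants when $p=1$ and $q$ is above the threshold, and up to logarithms otherwise. The use of moment matching suggests that in the third regime another estimator could gain a logarithmic factor over the empirical measure.

\paragraph{The best noise for $p>1$:} The number of moments needed for the rate $n^{-1/2}$, under the best choice of noise, lies between $dT$ and $2(p+dT)$. We have not determined it.

\paragraph{Long horizons:} The constant in Lemma~\ref{lem:compare} does not depend on $T$, but the constants in our theorems grow rapidly with $dT$. It would be useful to identify structured classes of processes for which they are polynomial.

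\paragraph{Limit distributions:} It is natural to ask whether limit theorems like those of \citet{wang2026} hold under the moment conditions of Theorem~\ref{thm:upper} with $p=1$, or of Theorem~\ref{thm:fast}.

\clearpage
\appendix

\section{Additional Notation}\label{app:notation}

We write $\varphi_\sigma$ for the centered Gaussian density with covariance $\sigma^2I$, in any dimension. When $T=1$, the history space $\R^0$ is a single point of unit mass, on which $\varphi_\sigma=1$. We fix a coordinate vector $e\in\R^D$ belonging to the last step.

Let $B_0=(-1,1]^d$ and $B_j=(-2^j,2^j]^d\setminus(-2^{j-1},2^{j-1}]^d$ for $j\ge1$. Set $w(z)=2^{jp}$ on $B_j$, so that
\[
d^{-p/2}|z|^p\le w(z)\le1+(2|z|)^p .
\]
Let $r\in2^{\Z}$. For each $j\ge0$ with $2^j\ge r$, cut $(-2^j,2^j]^d$ into $(2^j/r)^d$ half-open cubes of side $2r$ and intersect them with $B_j$. Let $\calF_r$ be the collection of the resulting disjoint sets, over all such $j$. For a signed measure $\xi$ on $\R^d$, define
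\[
\|\xi\|_*=\sum_{r\in2^{\Z}}r^p\sum_{F\in\calF_r}|\xi(F)| .
\]
Since $B_j\in\calF_{2^j}$ and $\sum_{\ell\ge0}2^{-p\ell}\le2$, we have
\begin{equation}\label{eq:norm}
\Big|\int w\,d\xi\Big|\le\|\xi\|_*,\qquad\text{and}\qquad\|\xi\|_*\le2\int w\,d\xi\quad\text{if }\xi\ge0 .
\end{equation}

\section{Upper Bound Analysis}

\subsection{Coupling Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $P_0=Q_0=1$ and $\Delta_0=0$. Let $\pi_t=P_t/P_{t-1}$ and $\rho_t=Q_t/Q_{t-1}$ be the one-step conditional densities, and let
\[
\gamma_t=\prod_{s\le t}\min\{\pi_s,\rho_s\}\ \le\ \min\{P_t,Q_t\}.
\]

We build $(X,Y)$ one step at a time. If $t<T$ and the two pasts agree, we use the maximal coupling of $\pi_t$ and $\rho_t$. That is, $X_t=Y_t$ with sub-density $\min\{\pi_t,\rho_t\}$, and otherwise they are drawn from the normalizations of $(\pi_t-\rho_t)_+$ and $(\rho_t-\pi_t)_+$. If $t=T$ and the pasts agree, we use a $\W_p$-optimal coupling, which can be chosen measurably \citep[Corollary~5.22]{villani2009}. Once the pasts differ, the processes move independently. Given the joint past, each process moves according to its own kernel, so the coupling is bicausal.

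Let $\tau$ be the first $t<T$ with $X_t\ne Y_t$, and let $\tau=T$ if there is none. On $\{\tau=T\}$ the common history has sub-density $\gamma_{T-1}$. Hence
\begin{equation}\label{eq:split}
\AW_p(P,Q)^p\le 2^{p-1}d^{p/2}\,\E\big[g(X)+g(Y);\tau<T\big]+\int\gamma_{T-1}\,\W_p\big(\pi_T(h,\cdot),\rho_T(h,\cdot)\big)^p\,dh .
\end{equation}

\emph{The cost of $X$ after separation.} For $t<T$, the event $\{\tau=t\}$ is determined by $(X_{1:t},Y_{1:t})$, and on it $X_{1:t}$ has sub-density $\gamma_{t-1}(\pi_t-\rho_t)_+$. By bicausality,
\[
\E[g(X);\tau=t]=\int m_t\,\gamma_{t-1}(\pi_t-\rho_t)_+\,dx_{1:t}.
\]
Since $\gamma_{t-1}\le Q_{t-1}$,
\[
\gamma_{t-1}(\pi_t-\rho_t)_+\le(Q_{t-1}\pi_t-Q_t)_+\le|Q_{t-1}-P_{t-1}|\,\pi_t+|P_t-Q_t| .
\]
The tower property gives $\int m_t\pi_t\,dx_t=m_{t-1}$. So $\E[g(X);\tau=t]\le\Delta_{t-1}+\Delta_t$, and
\begin{equation}\label{eq:X}
\E[g(X);\tau<T]\le2\sum_{t<T}\Delta_t .
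\end{equation}

\emph{The cost of $Y$ after separation.} Repeating the argument would bring in the conditional moments of $Q$. We instead subtract the contribution of $\{\tau=T\}$ from the total. Abbreviate $\bar P=P_{T-1}$, $\bar Q=Q_{T-1}$, $\gamma=\gamma_{T-1}$, $m=m_{T-1}$ and $m'(h)=\E_Q[g\mid h]$. Then
\begin{align*}
\E[g(Y);\tau<T]-\E[g(X);\tau<T]&=\int(\bar Q-\gamma)m'-\int(\bar P-\gamma)m\\
&=\int(\bar Qm'-\bar Pm)+\int\gamma\,(m-m').
\end{align*}
We have $\bar Qm'-\bar Pm=\int g(h,z)\,(Q-P)(h,z)\,dz$. Splitting $g$ into its two parts, and using $\sum_{t<T}|x_t|^p\le m$ and \eqref{eq:norm}, we get
\[
\int|\bar Qm'-\bar Pm|\le\Delta_{T-1}+\Delta_* .
\]
Moreover, $\gamma|m-m'|\le\bar Q|m-m'|\le m|\bar Q-\bar P|+|\bar Pm-\bar Qm'|$. Therefore
\begin{equation}\label{eq:Y}
\E[g(Y);\tau<T]\le\E[g(X);\tau<T]+3\Delta_{T-1}+2\Delta_* .
\end{equation}

\emph{The last step.} For each $h$,
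\[
\bar Q(h)\,(\pi_T-\rho_T)(h,\cdot)=(\bar Q-\bar P)(h)\,\pi_T(h,\cdot)+P(h,\cdot)-Q(h,\cdot),
\]
and $\|\pi_T(h,\cdot)\|_*\le2m(h)$ by \eqref{eq:norm}. By Lemma~\ref{lem:FG} and $\gamma\le\bar Q$, the integral in \eqref{eq:split} is at most $C_{p,d}(2\Delta_{T-1}+\Delta_*)$. Together with \eqref{eq:X} and \eqref{eq:Y}, this proves the lemma.
\end{proof}

\subsection{Rate Analysis (and proof of Theorem~\ref{thm:upper})}

Let $P=\mu*\N_\sigma$ and $Q=\mu_n*\N_\sigma$. Assumption~\ref{asm:tail} gives, for all $u>0$,
\begin{equation}\label{eq:tails}
P(|x|\ge u)\le Cu^{-q},\qquad P(g>u)\le Cu^{-q/p}.
\end{equation}
For a radius $R$ and a scale $r$, define
\[
\alpha(R,r)=r^p\min\big\{R^{-q},\ n^{-1/2}R^{(D-q)/2}r^{-d/2}\big\},\qquad \Sigma_n=\sum_{0\le\ell\le j}\alpha(2^j,2^\ell).
\]

\begin{lemma}[History Terms]\label{lem:history}
For $1\le t<T$, we have $\E\Delta_t\le C\Sigma_n$.
\end{lemma}

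\begin{proof}
For $R>0$, we have $m_t\le R^p/2+\E_P[g\mathbf 1\{g>R^p/2\}\mid x_{1:t}]$. By Markov's inequality, \eqref{eq:tails} and $q>p$,
\[
P(m_t>R^p)\le2R^{-p}\,\E_P[g;\,g>R^p/2]\le CR^{-q}.
\]
Let $v=\max\{|x_{1:t}|,m_t^{1/p}\}$. Partition $\R^{dt}$ into $A_1=\{v\le1\}$ and $A_R=\{R/2<v\le R\}$ for $R=2,4,8,\dots$. The set $A_R$ has $P_t$-mass at most $CR^{-q}$ and volume at most $(2R)^{dt}\le CR^k$, and $m_t\le R^p$ on it. The density $Q_t$ is an i.i.d.\ average of the bounded functions $\varphi_\sigma(\cdot-X^i_{1:t})$, with mean $P_t$. Lemma~\ref{lem:average} gives
\[
\E\int_{A_R}m_t|P_t-Q_t|\le CR^p\min\big\{R^{-q},\ n^{-1/2}R^{(k-q)/2}\big\}=C\alpha(R,R).
\]
Summing over $R$ proves the claim.
\end{proof}

\begin{lemma}[Last-Step Term]\label{lem:last}
We have $\E\Delta_*\le C\Sigma_n$.
\end{lemma}

\begin{proof}
Fix $r\in2^{\Z}$, and give $\R^k\times\calF_r$ the product of Lebesgue and counting measure. The quantity $Q(h,F)=\int_FQ(h,z)\,dz$ has mean $P(h,F)$. It is the average of the i.i.d.\ terms
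\[
\varphi_\sigma(h-X^i_{1:T-1})\int_F\varphi_\sigma(z-X_T^i)\,dz\ \le\ C\min\{1,r^d\}.
\]
Assign to a pair $(h,F)$ with $F\subset B_j$ the smallest power of two $R\ge\max\{|h|,2^j\}$. Note that $R\ge\max\{1,r\}$. Let $A_{R,r}$ be the set of pairs assigned to $R$. Its measure is at most
\[
(2R)^k\sum_{j:\,2^j\le R}(2^j/r)^d\le CR^Dr^{-d}.
\]
If $R\ge2$, every path $(h,z)$ with $z\in F$ and $(h,F)\in A_{R,r}$ has norm at least $R/2$. The sets in $\calF_r$ are disjoint, so the integral of $P(h,F)$ over $A_{R,r}$ is at most $CR^{-q}$. The same bound is trivial for $R=1$. By Lemma~\ref{lem:average},
\[
r^p\,\E\int_{A_{R,r}}|P(h,F)-Q(h,F)|\le Cr^p\min\big\{R^{-q},\ n^{-1/2}R^{(D-q)/2}\max\{1,r\}^{-d/2}\big\}.
\]
The right side equals $C\alpha(R,r)$ if $r\ge1$, and $Cr^p\alpha(R,1)$ if $r<1$. Since $\sum_{r<1}r^p\le1$, summing over $r$ and $R$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
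By Lemmas~\ref{lem:compare}, \ref{lem:history} and \ref{lem:last}, it remains to bound $\Sigma_n$. With $\Lambda=\log_2n$, we have $\alpha(2^j,2^\ell)=n^{\psi(j/\Lambda,\ell/\Lambda)}$, where
\[
\psi(u,v)=pv+\min\Big\{-qu,\ \frac{(D-q)u-dv-1}{2}\Big\},\qquad0\le v\le u .
\]
This function is concave, and $\psi(u,v)\le-(q-p)u$. It is affine on each of the two polyhedra into which the line $(q+D)u-dv=1$ cuts the cone. Their vertices are
\[
(0,0),\qquad\Big(\frac1{q+D},0\Big),\qquad\Big(\frac1{q+k},\frac1{q+k}\Big),
\]
where $\psi$ takes the values $-\beta_1,-\beta_2,-\beta_3$. As $\psi\to-\infty$ at infinity, its maximum is $-\beta$, and the set of maximizers is the convex hull of the maximizing vertices.

There are $O(\Lambda^2)$ terms with $j\le\Lambda/(q-p)$, each at most $n^{-\beta}$. The other terms sum to at most
\[
\sum_{j>\Lambda/(q-p)}(j+1)2^{-(q-p)j}\le C\Lambda/n .
\]
Thus $\Sigma_n\le Cn^{-\beta}\log^2n$ in all cases.

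Now suppose that only one vertex $y^\star$ is a maximizer. Since $\psi$ is piecewise affine, $\psi(y)\le-\beta-c|y-y^\star|$ near $y^\star$, and concavity extends this inequality to the whole cone. Hence
\[
\Sigma_n\le n^{-\beta}\sum_{(j,\ell)\in\Z^2}2^{-c|(j,\ell)-\Lambda y^\star|}\le Cn^{-\beta}.
\]
Finally, $\beta_2>1/2$ if and only if $q>k+d$, and $\beta_3>1/2$ if and only if $q>k+2p$.
\end{proof}

\section{Lower Bound Analysis}

Both proofs in this section use the following consequence of bicausality.

\begin{lemma}[Prediction Functionals]\label{lem:functional}
Let $f$ be integrable under $P$ and $P'$, let $\chi:\R\to\R$ be $1$-Lipschitz, and set $\Phi(P)=\E_P\,\chi\big(\E_P[f(X)\mid X_{1:T-1}]\big)$. Every bicausal coupling $(X,Y)$ of $P$ and $P'$ satisfies
\[
|\Phi(P)-\Phi(P')|\le\E|f(X)-f(Y)|.
\]
\end{lemma}

\begin{proof}
By bicausality, both inner expectations may be taken given $(X_{1:T-1},Y_{1:T-1})$. The claim then follows from the Lipschitz property and Jensen's inequality.
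\end{proof}

\subsection{Minimax Analysis (and proof of Theorem~\ref{thm:lower})}

Let $a=6\sigma\sqrt{\log n}$ and $\eta=2D/n^2$, and take $n$ large enough that $a\ge1$. A draw from $\N_\sigma$ has a coordinate exceeding $a/3$ in absolute value with probability at most $\eta$.

\begin{lemma}[Separation on a Grid]\label{lem:grid}
If $\mu$ and $\mu'$ are supported on $s\Z^D$ with $s\ge a$, then
\[
\AW_p^\sigma(\mu,\mu')^p\ge(s/3)^p\big(\TV(\mu,\mu')-4\eta\big).
\]
\end{lemma}

\begin{proof}
Take any coupling $(X,Y)$ of the smoothed laws, and round both paths to the grid. The rounded laws are within $\eta$ of $\mu$ and $\mu'$ in total variation, so the rounded paths differ with probability at least $\TV(\mu,\mu')-2\eta$. Outside an event of probability $2\eta$, both $X$ and $Y$ lie within $s/3$ of the grid in the maximum norm. If in addition their roundings differ, then $\|X-Y\|_\infty\ge s/3$.
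\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\mu$ from a finitely supported prior on $\Pq$, draw the sample from $\mu$, and draw $\mu'$ from the posterior, independently of $\mu$ given the sample. Each of $\mu,\mu'$ has the same joint law with the sample. By the triangle inequality, every estimator satisfies
\[
2\,\E\,\AW_p(\widehat Q,\mu*\N_\sigma)\ge\E\,\AW_p^\sigma(\mu,\mu').
\]
For the first term of the maximum, it therefore suffices to find, for each $i\in\{1,2,3\}$, a prior under which
\begin{equation}\label{eq:goal}
\AW_p^\sigma(\mu,\mu')^p\ge c\,n^{-\beta_i}(\log n)^{-C}\quad\text{with probability at least }c .
\end{equation}
Suppose the prior is an equal mixture of two hypotheses, under which the sample has laws $L_0$ and $L_1$. Then $\mu$ and $\mu'$ come from different hypotheses with probability
\begin{equation}\label{eq:two}
\int\frac{L_0L_1}{L_0+L_1}\ge\frac{1-\TV(L_0,L_1)}2 .
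\end{equation}

\emph{The exponent $\beta_1$.} For $s\ge1$ put $\varepsilon_0=s^{-q}/2$, and consider the two laws
\[
(1-\varepsilon)\delta_0+\varepsilon\,\delta_{se},\qquad\varepsilon\in\{\varepsilon_0,\ \varepsilon_0(1+n^{-1/2})\}.
\]
Both belong to $\Pq$. The chi-squared divergence of the second from the first is $\varepsilon_0/(n(1-\varepsilon_0))\le1/n$, so Pinsker's inequality gives $\TV(L_0,L_1)\le1/\sqrt2$. With $s=a$, Lemma~\ref{lem:grid} and \eqref{eq:two} give \eqref{eq:goal}. With $s=1$, the means of the last step differ by $n^{-1/2}/2$. This difference bounds $\AW_p^\sigma$ from below, which gives the second term of the maximum.

\emph{The exponent $\beta_2$.} Let $J=\lceil n^{1/(q+D)}\rceil$ and $\varepsilon=(2\sqrt D\,aJ)^{-q}$. Divide the grid $a\{1,\dots,2J\}^D$ into $M=(2J)^D/2$ pairs. In each pair, an independent fair coin selects one point, which receives mass $\varepsilon/M$. The remaining mass is placed at the origin. Every such law is in $\Pq$.

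Since $n\varepsilon/M\le1/2$, each pair is missed by the sample with probability at least $1/2$, and the coin of a missed pair is still fair under the posterior. Thus $\E\,\TV(\mu,\mu')\ge\varepsilon/4$. As $\TV(\mu,\mu')\le\varepsilon$ always, it is at least $\varepsilon/8$ with probability at least $1/8$. Since $\varepsilon\ge cn^{-\beta_2}(\log n)^{-q/2}$, Lemma~\ref{lem:grid} gives \eqref{eq:goal}.

\emph{The exponent $\beta_3$ for $T=1$.} Take the two laws $\delta_0$ and $(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{se}$ with $s=n^{1/q}$. Both are in $\Pq$, and $\TV(L_0,L_1)\le1/2$. Lemma~\ref{lem:grid} bounds the $p$-th power of their distance from below by $cs^p/n=cn^{-\beta_3}$.

\emph{The exponent $\beta_3$ for $T\ge2$.} Let
\[
J=\lceil n^{1/(q+k)}\rceil,\qquad R=aJ,\qquad M=J^k,\qquad\varepsilon=(\sqrt D\,R)^{-q},\qquad K=\lceil\log n\rceil .
\]
Enumerate $a\{1,\dots,J\}^k$ as $h_1,\dots,h_M$, and put $h_0=0$ and $\theta_0=0$. For $\theta\in[0,1]^M$, define $\mu_\theta$ as follows. Draw an index $I$, equal to $0$ with probability $1-\varepsilon$ and otherwise uniform on $\{1,\dots,M\}$. Draw a bit $\zeta$ with conditional mean $\theta_I$, and output the path $(h_I,0)+R\zeta e$. Then $\mu_\theta\in\Pq$.

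Under hypothesis $b\in\{0,1\}$, the variables $K\theta_i$ are i.i.d.\ with law $\mathrm{Binomial}(K,1/2)$ conditioned on having parity $b$. The identity
\[
\sum_{i=0}^K(-1)^i\binom Ki\,i^j=0\qquad(0\le j<K)
\]
shows that the first $K-1$ moments of $\theta_i$ are the same under both hypotheses. The law of the sampled indices does not depend on $\theta$. Given the indices, the bits have the same law under both hypotheses unless some nonzero index occurs at least $K$ times. Since $n\varepsilon/M\le1$ and $M\le2^kn$,
\[
\TV(L_0,L_1)\le M\binom nK\Big(\frac\varepsilon M\Big)^K\le\frac M{K!}\longrightarrow0 .
\]

It remains to separate the hypotheses. Define $\Phi$ as in Lemma~\ref{lem:functional}, with
\[
f(x)=\mathbf 1\{x\cdot e>R/2\},\qquad\chi(u)=\mathrm{dist}\big(u,\tfrac2K\Z\big).
\]
Let $X\sim P_\theta=\mu_\theta*\N_\sigma$ be generated from $(I,\zeta)$ by adding noise, and let $H=X_{1:T-1}$. Let $\widehat I$ be the index of the point among $h_0,\dots,h_M$ nearest to $H$. Each of the events $\{f(X)\ne\zeta\}$ and $\{\widehat I\ne I\}$ has probability at most $\eta$. Also $\E[\zeta\mid H]=\E[\theta_I\mid H]$, and $\theta_{\widehat I}$ is a function of $H$. Therefore
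\[
\E\big|\E[f(X)\mid H]-\theta_I\big|\le\eta+2\,\E|\theta_I-\theta_{\widehat I}|\le3\eta .
\]
So $\Phi(P_\theta)$ is within $3\eta$ of $\E\chi(\theta_I)$. The latter equals $0$ for every $\theta$ allowed by hypothesis $0$, and $\varepsilon/K$ for every $\theta'$ allowed by hypothesis $1$.

Under any coupling of $P_\theta$ and $P_{\theta'}$, both $X\cdot e$ and $Y\cdot e$ lie within $R/3$ of $\{0,R\}$ outside an event of probability $2\eta$. Hence
\[
\E|f(X)-f(Y)|\le2\eta+(3/R)^p\,\E|X_T-Y_T|^p .
\]
Lemma~\ref{lem:functional} now gives
\[
\AW_p(P_\theta,P_{\theta'})^p\ge(R/3)^p\big(\varepsilon/K-8\eta\big)\ge c\,R^{p-q}/K\ge c\,n^{-\beta_3}(\log n)^{-C}.
\]
With \eqref{eq:two}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{A Fixed Law (and proof of Proposition~\ref{prop:student})}\label{app:student}

\begin{proof}[Proof of Proposition~\ref{prop:student}]
Let $P=\mu*\N_\sigma$ and $Q=\mu_n*\N_\sigma$. Apply Lemma~\ref{lem:functional} with $f(x)=x\cdot e$ and $\chi(u)=|u|$. By symmetry, $\Phi(P)=0$. With $Z^i=X^i\cdot e$, we obtain
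\begin{equation}\label{eq:drift}
\AW_1(P,Q)\ge\Phi(Q)=\int\Big|\frac1n\sum_{i=1}^nZ^i\,\varphi_\sigma(h-X^i_{1:T-1})\Big|\,dh .
\end{equation}
The right side is at least $|n^{-1}\sum_iZ^i|$. The $Z^i$ are symmetric, so by Khintchine's inequality its expectation is at least $cn^{-1}\E(\sum_i|Z^i|^2)^{1/2}\ge cn^{-1/2}\E|Z^1|$. This gives the exponent $\beta_1$.

Next let $R=n^{1/(q+k)}$ and $h\in[R,2R]^k$. The event $\{|X^i_{1:T-1}-h|\le1,\ X^i_T\in[R,2R]^d\}$ has probability at least $cR^dR^{-q-D}=c/n$. On it, the $i$-th summand in \eqref{eq:drift} is at least $cR$. The summands are centered, so by Lemma~\ref{lem:single} the integrand has expectation at least $cR/n$. Integrating over the box gives $cR^{k+1}/n=cn^{-\beta_3}$.

Finally, $\|\varphi_\sigma(\cdot-x)-\varphi_\sigma(\cdot-y)\|_{L^1}\le|x-y|/\sigma$ by Pinsker's inequality. Writing $\kappa$ for the density of $\N_\sigma*\N_\sigma$, we deduce that
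\begin{equation}\label{eq:resmooth}
\frac{\AW_1(P,Q)}\sigma\ge\|(Q-P)*\varphi_\sigma\|_{L^1}=\int\Big|\frac1n\sum_{i=1}^n\kappa(x-X^i)-\E\kappa(x-X^1)\Big|\,dx .
\end{equation}
Let $R=n^{1/(q+D)}$ and $x\in[R,2R]^D$. With probability at least $cR^{-q-D}=c/n$ we have $|X^i-x|\le1$, and then $\kappa(x-X^i)\ge c$. Meanwhile $\E\kappa(x-X^1)\to0$ uniformly over the box as $n\to\infty$. By Lemma~\ref{lem:single}, the expectation of \eqref{eq:resmooth} is at least $cR^D/n=cn^{-\beta_2}$.
\end{proof}

The last paragraph used only that $\kappa$ is positive, continuous and vanishes at infinity. This remains true if $P$ and $Q$ are formed with any other noise law $\mathcal K$ and $\kappa$ is the density of $\mathcal K*\N_\sigma$. Since $\AW_p\ge T^{1/p-1}\AW_1$, and $\beta_2<1/2$ when $q<D$, this proves the claim in Remark~\ref{rem:anynoise}.

\section{Random Bandwidth Analysis}

By rescaling, we may take $\sigma=1$. The tail bound becomes $\mu(|x|>u)\le Cu^{-q}$. In this section $x_1,\dots,x_D$ denote the \emph{scalar} coordinates of a path, listed in time order. We write $\jb x=(1+|x|^2)^{1/2}$ and $\St=\St_{\nu,1}$.

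Define a triangular bijection $u\mapsto x$ of $\R^D$ by
\[
x_i=\sinh(u_i)\prod_{j<i}\cosh(u_j).
\]
By induction, $1+x_1^2+\dots+x_i^2=\prod_{j\le i}\cosh^2(u_j)$. In particular $\jb x=\prod_j\cosh(u_j)$, and the Jacobian determinant is $\prod_j\cosh(u_j)^{D-j+1}$. So under $\St$ the coordinates $u_i$ are independent, with densities
\[
\kappa_i(t)\propto\cosh(t)^{-(\nu+i-1)}.
\]
We have $\partial x_i/\partial u_i=(1+x_1^2+\dots+x_i^2)^{1/2}$, and $\partial x_j/\partial u_i=x_j\tanh(u_i)$ for $j>i$. It follows that
\begin{equation}\label{eq:deriv}
\Big|\frac{\partial x}{\partial u_i}\Big|\le\jb x,\qquad\Big|\frac{\partial\log\jb x}{\partial u_i}\Big|\le1 .
\end{equation}
For $t,s\ge0$ we have $\cosh(t+s)\ge\cosh(t)\cosh(s)$. Since $\nu\ge1$ and $\int_0^\infty ds/\cosh(s)=\pi/2$, this gives
\begin{equation}\label{eq:hazard}
\int_{|t|}^\infty\kappa_i(s)\,ds\le2\kappa_i(t)\qquad\text{for all }t\in\R .
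\end{equation}

\begin{lemma}[Stability of the Quantile Coupling]\label{lem:KR}
Let $P$ and $Q$ have densities $f$ and $\widehat f$ with respect to $\St$, viewed as functions of $u$. Suppose that for some $A\ge1$ and $\delta\le1$, and all $u,v$,
\[
A^{-1}\le f(u)\le A,\qquad|\log f(u)-\log f(v)|\le A\|u-v\|_1,\qquad|\log\widehat f(u)-\log f(u)|\le\delta .
\]
Then $\AW_p(P,Q)\le C\delta$, where $C$ depends only on $A,d,T,p,\nu$.
\end{lemma}

\begin{proof}
Let $F_i(u_{1:i})=\int f(u)\prod_{j>i}\kappa_j(u_j)\,du_{i+1:D}$, and define $\widehat F_i$ in the same way from $\widehat f$. The pair $F_i,\widehat F_i$ inherits all three bounds. Under $P$, the conditional density of the $i$-th coordinate given the earlier ones is
\[
t\ \mapsto\ \kappa_i(t)\,F_i(u_{1:i-1},t)/F_{i-1}(u_{1:i-1}),
\]
and likewise under $Q$.

Generate the $u$-coordinates $U$ of $X\sim P$ and $V$ of $Y\sim Q$ by applying the successive conditional quantile functions to the same independent uniform variables. The first $i$ coordinates of either path determine, and are determined by, the first $i$ uniforms. The coupling is therefore bicausal.

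Fix $i$, let $s_{i}=\sum_{j\le i}|U_j-V_j|$, and let $G$ and $\widehat G$ be the conditional distribution functions of $U_i$ and $V_i$. The ratio of their densities lies in $[e^{-\lambda},e^\lambda]$ with $\lambda=2\delta+2As_{i-1}$. With $\logit(y)=\log\frac y{1-y}$, it follows that $|\logit G-\logit\widehat G|\le2\lambda$ everywhere. By \eqref{eq:hazard} and $A^{-1}\le F_i\le A$,
\[
(\logit G)'=\frac{G'}{G(1-G)}\ge\frac{G'}{\min\{G,1-G\}}\ge\frac1{2A^2}.
\]
Since $G(U_i)=\widehat G(V_i)$, we conclude that $|U_i-V_i|\le4A^2\lambda$. Thus
\[
s_i\le(1+8A^3)s_{i-1}+8A^2\delta,\qquad\text{and so}\qquad s_D\le C\delta .
\]
Integrating \eqref{eq:deriv} along the segment from $U$ to $V$ gives $|X-Y|\le s_D\exp(s_D)\jb X\le C\delta\jb X$. Finally, $\E\jb X^p\le A\int\jb x^p\,d\St<\infty$, because $\nu>p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The densities of $P=\mu*\St$ and $Q=\mu_n*\St$ with respect to $\St$ are
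\[
f(x)=\int r_x\,d\mu,\qquad\widehat f(x)=\int r_x\,d\mu_n,\qquad\text{where}\quad r_x(y)=\Big(\frac{\jb x}{\jb{x-y}}\Big)^{\nu+D}.
\]
The elementary inequality $\jb{x+y}\le\sqrt2\jb x\jb y$, together with \eqref{eq:deriv}, gives
\[
(\sqrt2\jb y)^{-(\nu+D)}\le r_x(y)\le(\sqrt2\jb y)^{\nu+D},\qquad\Big|\frac{\partial\log r_x(y)}{\partial u_i}\Big|\le(\nu+D)\big(1+\sqrt2\jb y\big).
\]
Since $q>2(\nu+D)\ge\nu+D+1$, the function $f$ is bounded above, bounded away from zero and Lipschitz in $u$. It therefore satisfies the first two conditions of Lemma~\ref{lem:KR}, with a constant $A$ that is uniform over the laws considered.

Next we bound $Z=\sup_x|\widehat f(x)-f(x)|$. With $t'=(t_+)^{2/(\nu+D)}$, the subgraph of $r_x$ is
\[
\{(y,t):t<r_x(y)\}=\big\{(y,t):\ t'\big(1+|x|^2-2x\cdot y+|y|^2\big)-(1+|x|^2)<0\big\}.
\]
These are negativity sets of functions in the span of $1,t',t'y_1,\dots,t'y_D,t'|y|^2$, so they have VC dimension at most $D+3$. The envelope $(\sqrt2\jb y)^{\nu+D}$ has a bounded second moment, and by continuity the supremum can be taken over rational $x$. Lemma~\ref{lem:VC} gives $\E Z^2\le C/n$.

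If $Z\le1/(2A)$, then $|\log(\widehat f/f)|\le2AZ\le1$, and Lemma~\ref{lem:KR} gives $\AW_p(P,Q)\le CZ$. The complementary event has probability at most $C/n$. The independent coupling always gives
\[
\AW_p(P,Q)^p\le C\Big(1+\frac1n\sum_{i=1}^n|X^i|^p\Big),
\]
so $\E[\AW_p(P,Q)^2]\le C$, as $q>2p$. By the Cauchy--Schwarz inequality,
\[
\E\,\AW_p(P,Q)\le C\,\E Z+C\Pr\big(Z>1/(2A)\big)^{1/2}\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Multiscale Bound; {\citealp[Lemmas~5 and~6]{fournier2015}}]\label{lem:FG}
For all probability measures $\xi,\xi'$ on $\R^d$, we have $\W_p(\xi,\xi')^p\le C_{p,d}\,\|\xi-\xi'\|_*$.
\end{lemma}

\begin{lemma}[Maximal Inequality; {\citealp[Theorems~2.6.7 and~2.14.1]{vdvw1996}}]\label{lem:VC}
Let $\mathcal R$ be a countable class of measurable functions, bounded in absolute value by a function $F$, whose subgraphs have VC dimension at most $V$. Then
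\[
\E\sup_{r\in\mathcal R}\Big|\int r\,d(\mu_n-\mu)\Big|^2\le\frac{C_V}n\int F^2\,d\mu .
\]
\end{lemma}

\begin{lemma}[Integrated Deviation of an Average]\label{lem:average}
Let $(A,\lambda)$ be a finite measure space and let $0\le\phi(\omega,x)\le B$ be measurable. Put $Q(\omega)=n^{-1}\sum_i\phi(\omega,X^i)$, $P(\omega)=\E Q(\omega)$ and $\varepsilon=\int_AP\,d\lambda$. Then
\[
\E\int_A|Q-P|\,d\lambda\le\min\Big\{2\varepsilon,\ \sqrt{B\lambda(A)\varepsilon/n}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $|Q-P|\le Q+P$. For the second, $\mathrm{Var}\,Q(\omega)\le BP(\omega)/n$, so $\E|Q-P|\le\sqrt{BP/n}$. Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[One Large Summand]\label{lem:single}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered, with $\Pr(|\xi_1|\ge v)\ge c_0/n$. Then $\E|\sum_i\xi_i|\ge v(1-e^{-c_0})/2$.
\end{lemma}

\begin{proof}
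Let $\epsilon_i$ be independent random signs. Symmetrization gives $2\,\E|\sum_i\xi_i|\ge\E|\sum_i\epsilon_i\xi_i|$. Given the $\xi_i$, Jensen's inequality over all signs but one shows that the expectation over the signs is at least $\max_i|\xi_i|$. This maximum is at least $v$ with probability at least $1-e^{-c_0}$.
\end{proof}

\end{document}
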